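# A VALUE ITERATION IN DEGENERATE CONTROLLED DIFFUSION PROCESSES ASSOCIATED WITH STOPPING

Claude

*Autonomous unpublished manuscript*

## Abstract

We treat a discounted problem of control and stopping, with bounded rewards, for diffusions built on vector fields satisfying Hörmander's condition. Drift and covariance are controlled along the noise fields, and the covariance is uniformly positive on those fields only. We prove that Yoshida's iteration converges whenever its steps have Sobolev solutions, with no uniform bound on their derivatives. For Lipschitz data the limit is the optimal reward over all adapted controls.

For a smooth stopping reward the improvement steps may be inexact. If, in addition, the data are Lipschitz and the fields have enough symmetries, the error at positive times has an algebraic bound. For real analytic fields, convergence holds on each leaf without Hörmander's condition.

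## 0. Introduction

Yoshida [21] introduced an iteration, now usually called policy iteration, which alternates an optimal stopping problem with a pointwise improvement of the control. His Theorem 1 proves convergence for nondegenerate diffusions under two assumptions: (I) the reward of every Markov control is of class $C^{1,2}$, and (II) the derivatives of the iterates, including the second ones, are locally bounded uniformly in the number of steps.

Without stopping, Jacka and Mijatović [8] gave general conditions for convergence, and Kerimkulov, Šiška and Szpruch [9] obtained an exponential rate for drift control. Controlled covariance was treated by Miao [16] under structural conditions, in [22] with entropy regularization, and by Wang and Zhou [20]. The last paper is the closest to ours. It proves convergence, with an algebraic rate under further conditions, provided that the evaluation equations have strong solutions. It allows unbounded rewards, which we do not. The results of [16, 20, 22] require nondegenerate noise and have no optimal stopping.

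Here we remove both (II) and nondegeneracy from Yoshida's theorem. We assume Hörmander's condition and uniform positivity of the covariance along the noise fields. Kinetic processes with controlled volatility are thus included.

- If the steps of the iteration have Sobolev solutions, the iterates converge to the best reward among the Markov controls whose stopping problem has such a solution (Theorem 1). The coefficients may be merely Borel.
- For Lipschitz data this limit is the optimal reward over all adapted controls (Theorem 2). No differentiability of the optimal reward is needed.
- For a smooth stopping reward, any errors tending to zero are allowed in the improvement step. For continuous covariance and a path-connected action space, this inexact iteration can always be carried out (Proposition 2), so that (I) disappears too.
- For Lipschitz data, a smooth stopping reward and fields with enough symmetries, the error at positive times is algebraically small (Theorem 3).
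- For real analytic fields, Theorems 1 and 2 hold on each leaf with no bracket condition (Theorem 4).

Solvability of the *exact* iteration remains a hypothesis, as in [20, 21], and our exponent is not explicit.

Two ideas come from the nondegenerate theory. Small increments force the Bellman residual to be small in measure [16, 22], and one switches controls where the residual is large (see [20], where this is adapted from earlier work). With stopping, the first idea fails as it stands, because the residual can be negative on the stopping set. We handle this by controlling the motion of that set in measure (Lemmas 7 and 8).

We also use two-sided estimates of occupation times. For nondegenerate processes these go back to Krylov and Safonov [11, 12, 13]. Kinetic Aleksandrov and Harnack estimates are in [7, 14, 15]. We prove the version we need as an auxiliary result. Its proof borrows the freezing of the density of a constrained measure from De Philippis and Rindler [4], and its multiscale smoothing is akin to the heat-flow method of Gennaioli and Rindler [6]. The covering arguments are of Krylov–Safonov type.

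Section 1 describes the processes and Section 2 estimates their occupation times. The optimization problem is posed in Section 3 and the iteration is studied in Section 4. Section 5 concerns Bellman's equation. Section 6 treats analytic fields and gives a counterexample.

## 1. Controlled Diffusion Processes

Let $E=\mathbb R_+\times\mathbb R^d$, with points $z=(t,x)$. Let $X_0,\dots,X_m$ be smooth vector fields on $\mathbb R^{1+d}$ with $X_0t=1$ and $X_it=0$ for $i\ge1$. Fix $\alpha>0$ and $\delta\in(0,1)$. Let $\mathcal A$ be the set of symmetric $m\times m$ matrices with eigenvalues in $[\delta,\delta^{-1}]$, and put
$$L_a=X_0+\tfrac12\sum_{i,j\ge1}a_{ij}X_iX_j,\qquad b\cdot X=\sum_{i\ge1}b_iX_i .$$
The action space $G$ is a compact metric space. We assume the following.

(i) The fields $X_0,\dots,X_m$ and their brackets span $\mathbb R^{1+d}$ at every point.

(ii) The functions $X_0x_k$, $X_ix_k$ and $X_iX_jx_k$ ($i,j\ge1$) are $O(1+|x|)$, uniformly in $t$.

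(iii) The coefficients $a(\gamma,z)\in\mathcal A$ and $b(\gamma,z)\in\mathbb R^m$, with $|b|\le\delta^{-1}$, and the bounded running reward $C(\gamma,z)$ are Borel in $z$ and continuous in $\gamma\in G$. The stopping reward $f$ is bounded and Borel.

The setting of [21] is contained in the case $m=d$, $X_0=\partial_t$, $X_i=\partial_{x_i}$. The kinetic case is $x=(y,v)$, $X_0=\partial_t+v\cdot\nabla_y$, $X_i=\partial_{v_i}$.

An *admissible process* is a solution, on any filtered probability space with a Wiener process $W$, of
$$dZ_r=X_0(Z_r)\,dr+\sum_{i\ge1}X_i(Z_r)\circ dM^i_r,\qquad dM_r=a_r^{1/2}dW_r+b_r\,dr, \tag{1}$$
where $a_r\in\mathcal A$ and $|b_r|\le\delta^{-1}$ are progressively measurable. Conditioning at a stopping time preserves this class, so all estimates below also hold conditionally.

Let $\tau_K$ be the exit time from $K$. For $\varphi\ge0$ define
$$\overline\Pi\varphi(z)=\sup\mathbb E\!\int_0^\infty\! e^{-\alpha r}\varphi(Z_r)dr,\quad 
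\underline\Pi_K\varphi(z)=\inf\mathbb E\!\int_0^{\tau_K}\! e^{-\alpha r}\varphi(Z_r)dr,\quad e_K(z)=\sup\mathbb Ee^{-\alpha\tau_K},$$
the extrema being over admissible processes starting at $z$. By (ii), $e_K\to0$ locally uniformly as compact sets $K$ exhaust $E$. The letters $N,c$ denote positive constants, and $|S|$ is Lebesgue measure.

We recall the lifting and approximation theorems. Let $\mathbb G=\mathbb R^D$ be a free nilpotent group generated by left-invariant fields $Y_0$, of weight 2, and $Y_1,\dots,Y_m$, of weight 1. It has dilations, a homogeneous norm $\|\cdot\|$ and a homogeneous dimension $Q\ge3$. Let $\{Y_I\}$ be a basis of brackets, with weights $|I|$.

LEMMA 1. ([18, 19]; see [2, Theorems 3.1–3.3 and Lemma 3.9].) *Near any point, the fields $X_i$ are the projections of fields on an open set $\Omega\subset\mathbb R^D$, again denoted by $X_i$, with the following properties for a suitable $\mathbb G$. Let $\mathrm{dist}$ be their weighted control distance, $B(z,\rho)$ its balls, and*
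$$\Phi_{z,\rho}(g)=\exp\Big(\sum_I\rho^{|I|}g_IX_I\Big)z .$$
*Uniformly for $z$ in a compact set, $g$ in a bounded set and small $\rho$:*

*(a) $\Phi_{z,\rho}$ is a chart with Jacobian $c(z)\rho^Q(1+O(\rho))$, and $\mathrm{dist}(z,\Phi_{z,\rho}(g))\asymp\rho\|g\|$. In particular $|B(z,\rho)|\asymp\rho^Q$.*

*(b) The pull-back of $\rho^{|I|}X_I$ is $Y_I+O(\rho)$ in every $C^k$ norm.*

An admissible process is *lifted* by solving (1) in $\Omega$ with the same $M$. A lifted process leaves $B(z,R)$ within time $2R^2$, because $t$ varies by at most $2R^2$ on this ball. If it starts at $z$, its mean exit time is at least $cR^2$, by Itô's formula for a cut-off function.

For $a\in\mathcal A$, the operator $L^{\mathbb G}_a=Y_0+\frac12\sum a_{ij}Y_iY_j$ has a fundamental solution $\Gamma_a$, homogeneous of degree $2-Q$ and smooth off the origin [5]. Its bounds are uniform in $a$, since these operators are conjugate under a compact family of automorphisms of $\mathbb G$.

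## 2. Occupation Times

PROPOSITION 1. *Let $K,K'$ be compact, with $K\subset\operatorname{int}K'$. There are $N$, $p<\infty$, $\lambda\in(0,1]$ and finitely many points $z_j\in K'$, depending only on these sets, the fields, $\delta$ and $\alpha$, such that*
$$\sup\overline\Pi(\varphi1_K)\le N\|\varphi\|_{L^p(K)}\qquad(\varphi\ge0), \tag{2}$$
$$|S|\le N\sum_j\big(\underline\Pi_{K'}1_S(z_j)\big)^\lambda\qquad(S\subset K\text{ Borel}). \tag{3}$$

The next two lemmas concern lifted processes and small balls centred in a fixed compact subset of $\Omega$.

LEMMA 2. *For each $\varepsilon>0$ there is $\eta>0$ with the following property. If $\tau$ is the exit time from a ball of radius $R$ and $|S|\le\eta R^Q$, then $\mathbb E\int_0^\tau1_S(Z_r)dr\le\varepsilon R^2$.*

PROOF. Put $\mu(S)=R^{-2}\mathbb E\int_0^\tau1_S(Z_r)dr$, a measure of mass at most 2. Let $\nu$ be the sum of the laws of $Z_0$ and $Z_\tau$. Averaging $a_r$ given the position yields a Borel map $a(z)\in\mathcal A$ such that, for smooth $\varphi$,
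$$\Big|\int L_{a(z)}\varphi\,d\mu\Big|\le N\int\sum_{i\ge1}|X_i\varphi|\,d\mu+R^{-2}\int|\varphi|\,d\nu. \tag{4}$$
We shall fix a small $\theta$ and take $R\le\theta$. Constants $N$ are independent of $\theta$, and constants $N_\theta$ may depend on it. Neither depends on $R$, on the process, or on the integer $n$ below.

*Step 1: smoothing.* Put $\rho_k=\theta^kR$. Let $\|\varphi\|_{l,k}$ be the largest supremum norm among the derivatives of $\varphi$ of order at most $l$ along the fields $\rho_k^{|I|}X_I$. By Lemma 1, it is locally equivalent to the $C^l$ norm in the charts $\Phi_{z,\rho_k}$.

Take a maximal $\rho_k$-separated set of points. Take cut-off functions in the charts at these points, equal to 1 on the balls of radius $2\rho_k$, and divide them by their sum. With the resulting partition of unity $\{\chi_j\}$ put
$$p_k(x,y)=\sum_j\chi_j(x)\chi_j(y)\Big/\!\int\chi_j .$$
(In this proof $x,y$ denote points of $\Omega$.) This is a symmetric Markov kernel with $\|p_k(x,\cdot)\|_{3,k}\le N\rho_k^{-Q}$. It is at least $c\rho_k^{-Q}$ when $\mathrm{dist}(x,y)\le\rho_k$, and it vanishes when $\mathrm{dist}(x,y)>N\rho_k$. Denote its operator by $P_k$.

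Fix $n$, and put $\mu_{n+1}=\mu$ and $\mu_k=P_k\mu_{k+1}$ for $0\le k\le n$. Let $\xi_{n+1},\xi_n,\dots,\xi_0$ be the Markov chain with initial measure $\mu$ and successive kernels $p_n,\dots,p_0$. Write $\mathsf E$ for integration with respect to its finite measure. Then $\xi_k$ has density $\mu_k$, and $\mathrm{dist}(\xi_i,\xi_k)\le N\rho_k$ for $i>k$. Define
$$q_k=\sqrt{\mu_k},\qquad m_k=\sqrt{P_k\mu},\qquad 
\mathcal E_k=\iint p_k(x,y)\big(q_{k+1}(x)-q_{k+1}(y)\big)^2dxdy\quad(k<n).$$
Put $\mathcal E_n=2$ and $\mathcal E=\sum_{k=0}^n\mathcal E_k$. Each $\mathcal E_k$ is at most 8, and our aim is to show $\mathcal E\le N_\theta$.

Minkowski's inequality gives
$$\|q_k-q_{k+1}\|_2^2\le\mathcal E_k\qquad(k<n). \tag{5}$$
Write $\Delta\psi=\psi(y)-\psi(y')$. For $i<n$, symmetry gives
$$\int\psi^2(\mu_{i+1}-\mu_i)=\tfrac12\iint p_i\,\Delta(\psi^2)\,\Delta(q_{i+1}^2).$$
Factor both differences and apply the Schwarz inequality. For $\psi\geq0$ this yields
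$$\Big|\Big(\int\psi^2\mu_{i+1}\Big)^{1/2}-\Big(\int\psi^2\mu_i\Big)^{1/2}\Big|\le\Big(\iint p_i\,(\Delta\psi)^2(\Delta q_{i+1})^2\Big)^{1/2}.$$
For $i=n$, Minkowski's inequality bounds the left side by $(\iint p_n(\Delta\psi)^2\mu(dy)dy')^{1/2}$.

Take $\psi=\sqrt{p_k(x,\cdot)}$ and $i>k$. The square root of a nonnegative $C^2$ function is Lipschitz, so $\int(\Delta\psi)^2dx\le N\theta^{2(i-k)}$ on the support of $p_i$. Telescoping gives $\|m_k-q_k\|_2\le N\sum_{i>k}\theta^{i-k}\mathcal E_i^{1/2}$. Hence
$$\sum_{k=1}^n\|m_k-q_k\|_2^2\le N\theta^2\mathcal E. \tag{6}$$

*Step 2: use of the equation.* Fix a large constant $A_0$, independent of $\theta$, and write $B_k=B(x,A_0\rho_k)$. A *$k$-bump* is a smooth function $\varphi$ supported in $B_k$ with $\int\varphi=0$ and $\|\varphi\|_{3,k}\le\rho_k^{-Q}$. Let $\omega_k(x)$ be the supremum of $|\int\varphi\,d\mu|$ over $k$-bumps. Put
$$\beta_k(x)=\inf_{a_0\in\mathcal A}\sup_\psi\Big|\int\psi\,(a-a_0)\,d\mu\Big|,\qquad s_k(x)=\theta^k\rho_k^{-Q}(\mu+\nu)(B_k),$$
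where $\psi$ is supported in $B_k$ and $\|\psi\|_{1,k}\le\rho_k^{-Q}$. Note that $\int s_k\le N\theta^k$. We claim that
$$\omega_{k+1}\le N\theta\,\omega_k+N_\theta(\beta_k+s_k). \tag{7}$$

Let $\varphi$ be a $(k+1)$-bump and put $\hat\varphi=\rho_k^Q\varphi\circ\Phi_{x,\rho_k}$. This function is supported in $\{\|g\|\le N\theta\}$ and satisfies
$$\|\hat\varphi\|_{L^1}\le N,\qquad\|\hat\varphi\|_{C^3}\le N_\theta,\qquad\Big|\int\hat\varphi\Big|\le N\rho_k\le N\theta .$$
Let $\zeta$ be a cut-off function supported in $\{\|g\|<1\}$ and equal to 1 on $\{\|g\|\le1/2\}$. Put $\hat h=\zeta\cdot(\hat\varphi*\Gamma_{a_0})$. Then $\|\hat h\|_{C^3}\le N_\theta$ and $L^{\mathbb G}_{a_0}\hat h=\hat\varphi+\hat\psi$, where $\hat\psi$ is supported in $\{1/2\le\|g\|<1\}$. On that set,
$$\hat\varphi*\Gamma_{a_0}(g)=\int\hat\varphi(g')\big[\Gamma_{a_0}(g'^{-1}g)-\Gamma_{a_0}(g)\big]dg'+\Gamma_{a_0}(g)\int\hat\varphi .$$
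Thus $\|\hat\psi\|_{C^3}\le N\theta$. Also $\int\hat\psi=-\int\hat\varphi=O(\rho_k)$.

Return to $\Omega$, multiplying all functions by $\rho_k^{-Q}$. By Lemma 1, $\varphi$ is the sum of $\rho_k^2L_{a_0}h$, of $N\theta$ times a $k$-bump, and of a function bounded by $N_\theta\rho_k^{1-Q}1_{B_k}$. Apply (4) to $\rho_k^2h$. The remaining term is $\frac12\int\sum(a_0-a)_{ij}\rho_k^2X_iX_jh\,d\mu$, and (7) follows.

Take $N\theta\le1/2$. Since $\omega_1\le N_\theta s_1$, iteration gives
$$\omega_k\le N_\theta\sum_{j=1}^k2^{j-k}(\beta_j+s_j). \tag{8}$$

*Step 3: the terms $\beta_j$.* Let $\mathsf a_i$ be the conditional mean of $a(\xi_{n+1})$ given $\xi_0,\dots,\xi_i$. This is a bounded martingale with values in $\mathcal A$, and $\mathsf a_i=a_i(\xi_i)$ by the Markov property. In the definition of $\beta_j(x)$ choose $a_0=a_{j-1}(x)$, and write
$$\psi(\xi_{n+1})=\psi(\xi_j)+\sum_{i=j+1}^{n+1}\big(\psi(\xi_i)-\psi(\xi_{i-1})\big).$$
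The term with index $i\ge j$ depends only on $\xi_0,\dots,\xi_i$ and is bounded by $N_\theta\theta^{i-j}\rho_j^{-Q}$. It vanishes unless $\mathrm{dist}(x,\xi_j)\le N\rho_j\le\rho_{j-1}$. Consequently
$$\beta_j(x)\le N_\theta\sum_{i\ge j}\theta^{i-j}\,\mathsf E\big[p_{j-1}(x,\xi_j)\,|\mathsf a_i-a_{j-1}(x)|\big].$$
Since $\mathsf E\,p_{j-1}(x,\xi_j)=\mu_{j-1}(x)$, the Schwarz inequality gives $\beta_j^2\le\mu_{j-1}v_j$, where
$$\int v_j\le N_\theta\sum_{i\ge j}\theta^{i-j}\,\mathsf E|\mathsf a_i-\mathsf a_{j-1}|^2 .$$
Martingale increments are orthogonal, so $\sum_{j=1}^n\int v_j\le N_\theta$.

*Step 4: summation.* Let $1\le k<n$ and $p_k(x,y)>0$. The function $p_{k+1}(x,\cdot)-p_{k+1}(y,\cdot)$ is $N_\theta$ times a $k$-bump. Let $w_j$, $1\le j\le k$, be probability weights proportional to $2^j$. By (8),
$$|m_{k+1}(x)^2-m_{k+1}(y)^2|\le\sqrt{Fv}+s,$$
where $F=\sum w_j\mu_{j-1}(x)$, $v=N_\theta\sum w_jv_j(x)$ and $s=N_\theta\sum w_js_j(x)$.

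For nonnegative numbers, $|b^2-c^2|\le\sqrt{Fv}+s$ implies
$$(b-c)^2\le2s+16v/\theta+\theta(\sqrt F-b)^2. \tag{9}$$
This is clear if $s\ge\sqrt{Fv}$. Otherwise $|b^2-c^2|\le2\sqrt{Fv}$. If $\sqrt F\le2b$, this gives $|b-c|\le4\sqrt v$. If $\sqrt F>2b$, it gives $(b-c)^2\le4(\sqrt F-b)\sqrt v$. Both cases yield (9).

Apply (9) with $b=m_{k+1}(x)$ and $c=m_{k+1}(y)$. Minkowski's inequality gives
$$(\sqrt F-b)^2\le\sum_jw_j\big(q_{j-1}(x)-m_{k+1}(x)\big)^2 .$$
By (5) and (6), the integrals of the right side, summed over $k$, total at most $N\mathcal E$. Integrate (9) against $p_k$, sum over $k$, and use (6) again to replace $m_{k+1}$ by $q_{k+1}$. We obtain
$$\mathcal E\le N_\theta+N\theta\,\mathcal E .$$
Fixing $\theta$ small gives $\mathcal E\le N_\theta$.

*Step 5: entropy.* Put $H_k=\int\mu_k\log(R^Q\mu_k)$ and $g_k(x)=\int p_k(x,y)(q_{k+1}(y)-q_k(x))^2dy$. Then $g_k\le2\mu_k$, and $\int g_k\le4\mathcal E_k$ by (5).

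For $1\le k<n$ and $p_k(x,y)>0$ we have $\mu_{k+1}(y)\le N_\theta\mu_{k-1}(x)$. Indeed, $\mu_{k+1}(y)$ is at most $N\rho_{k+1}^{-Q}$ times the measure of the event $\{\xi_k\in B(x,N\rho_k)\}$, and $N\rho_k\le\rho_{k-1}$. Now use
$$u\log(u/v)-u+v\le N(\sqrt u-\sqrt v)^2\big(1+\log^+(u/v)\big)$$
with $u=\mu_{k+1}(y)$ and $v=\mu_k(x)$. It follows that
$$H_{k+1}-H_k\le N_\theta\int g_k\Big(1+\log^+\frac{\mu_{k-1}}{\mu_k}\Big)\le N_\theta(\mathcal E_k+\mathcal E_{k-1}).$$
In the last step we used that, where $\mu_{k-1}>4\mu_k$,
$$g_k\log(\mu_{k-1}/\mu_k)\le2\mu_{k-1}\le8(q_{k-1}-q_k)^2 .$$

Since $H_1\le N_\theta$, we get $H_n\le N_\theta$. The support of $\mu_n$ has measure at most $NR^Q$. Therefore
$$\int_S\mu_n\le\ell\,|S|R^{-Q}+N_\theta/\log\ell\qquad(\ell>2).$$
As $n\to\infty$, $\mu_n\to\mu$ weakly. The inequality passes to $\mu$ for open $S$, and then for Borel $S$. This proves the lemma. ∎

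LEMMA 3. *For each $\ell\ge1$ there are $g_\ell\in\mathbb G$ and $\ell',c,\eta>0$ with the following property. Let $\rho$ be small, $z^-=\Phi_{z,\rho}(g_\ell)$, $y\in B(z,\ell\rho)$ and $|B(y,\rho)\setminus S|\le\eta\rho^Q$. Then a lifted process starting in $B(z^-,\ell\rho)$ spends mean time at least $c\rho^2$ in $S$ before leaving $B(z,\ell'\rho)$.*

PROOF. By Lemma 2 it suffices to treat $S=B(y,\rho)$.

Since the $Y_i$ generate the Lie algebra, Krener's theorem [10] says that the set reached from the identity by a bounded number of bounded arcs of $\pm Y_1,\dots,\pm Y_m,Y_0$ has an interior point. Let $g_\ell$ be the inverse of a large dilate of this point. Then, for $\|g\|,\|g'\|\le N\ell$, such arcs join $g_\ell g$ to $g'$ inside a fixed bounded open set $O$. Choose $\ell'$ so that $\Phi_{z,\rho}(O)\subset B(z,\ell'\rho)$.

Suppose that the assertion fails along a sequence with $\rho\to0$ and $c\to0$. Read the processes in the charts $\Phi_{z,\rho}$, rescale time by $\rho^2$, and stop them on $\partial O$. Their laws are tight. A limit $\hat Z$ starts at some $g_\ell g$ and never enters a neighbourhood of some $g'$, where $g,g'$ are as above. Moreover
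$$\varphi(\hat Z_r)-\int_0^r\min_{a\in\mathcal A}L_a^{\mathbb G}\varphi(\hat Z_s)\,ds$$
is a submartingale for every $\varphi\in C_c^\infty(O)$. Let $F$ be the smallest closed set containing almost all paths of $\hat Z$.

If $\varphi|_F$ has a local maximum at $g_0\in O$, then $\min_aL_a^{\mathbb G}\varphi(g_0)\le0$. Otherwise, subtract $|\cdot-g_0|^4$ to make the maximum strict. The process comes arbitrarily near $g_0$ with positive probability, and optional stopping at its subsequent exit from a small ball gives a contradiction.

Apply this to $\varphi+k(\varphi-\varphi(g_0))^2$ and let $k\to\infty$. We find $Y_i\varphi(g_0)=0$ for $i\ge1$. The Bony–Brezis theorem [1, 3] states that a closed set is forward invariant under a Lipschitz field whose product with every exterior normal is nonpositive. Hence $F$ is invariant, within $O$, under $\pm Y_1,\dots,\pm Y_m$.

By Chow's theorem, $F$ is then locally a union of plaques of the foliation by cosets of the subgroup generated by these fields. In foliation coordinates, replace $\varphi$ by the function which is constant on plaques and agrees with $\varphi$ on the transversal through $g_0$. This preserves the local maximum on $F$ and the differential at $g_0$. Therefore $Y_0\varphi(g_0)\le0$, and $F$ is also forward invariant under $Y_0$. It follows that $g'\in F$, a contradiction. ∎

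PROOF OF PROPOSITION 1. *Upper estimate.* Fix a small ball in $\Omega$, with exit time $\tau$. Let $\Lambda(\ell)$ be the supremum of $\mathbb E\int_0^\tau1_S(Z_r)dr$ over lifted processes and open subsets $S$ of the ball with $|S|\le\ell$.

Let $\ell$ be small and take a small $\eta$ from Lemma 2. For $z\in S$, let $R(z)$ be the largest dyadic radius such that $|S\cap B(z,R/2)|>\eta(R/2)^Q$. Then $R(z)\le N\ell^{1/Q}$ and $|S\cap B(z,R(z))|\le\eta R(z)^Q$. By Vitali's lemma, $O=\bigcup B(z,R(z))$ has measure at most $N\ell$.

Each time the process hits a given compact subset of $S$ before $\tau$, at a point $z$, follow it until it leaves $B(z,R(z))$. Such a piece lies in $O$ and has mean duration at least $cR(z)^2$. By Lemma 2 with $\varepsilon=c/2$, its mean time in $S$ is at most half its mean duration. Only the last piece can pass $\tau$. Hence
$$\Lambda(\ell)\le\tfrac12\Lambda(N\ell)+N\ell^{2/Q},$$
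and iteration gives $\Lambda(\ell)\le N\ell^\lambda$ for some $\lambda>0$.

Now lift an admissible process, with zero additional coordinates, each time it reaches a small neighbourhood of the projected centre, and follow it until $\tau$. Each such passage multiplies the mean discount factor by at most $1-c$. Summing, and covering $K$ by finitely many neighbourhoods, gives $\overline\Pi1_S\le N|S|^\lambda$ for $S\subset K$. Thus (2) holds for $p>1/\lambda$.

*Lower estimate.* Use Lemma 3 with $\ell=2$, decreasing $\eta$ if necessary. Call $B(y,\rho)$ *full* for $S$ if $|B(y,\rho)\setminus S|\le\eta\rho^Q$. Call $B(y^-,2\rho)$ its *predecessor*. It lies in $B(y,A\rho)$ for a constant $A\ge\ell'$.

Fix $z_*$ and a small dyadic $\rho_*$. Let $z_0$ be the point $z_*^-$ given by Lemma 3 for $\ell=A+3$ and $\rho=\rho_*$. For a lifted process from $z_0$, let $\mu(S)$ be its mean time in $S$ before leaving $B(z_*,A'\rho_*)$. Here $A'$ is fixed so large that this ball contains all the balls used below.

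Given a dyadic $\bar\rho\le\rho_*$, let $S'$ be the union of $S$ and the predecessors of all its full balls of dyadic radius at most $\bar\rho$. We note three facts.

(a) $S'$ lies within distance $(A+1)\bar\rho$ of $S$.

(b) $\mu(S')\le N\mu(S)$. Indeed, on entering a predecessor, the process spends mean time at least $c\rho^2$ in $S$ during a piece of duration at most $N\rho^2$. Exhaust the union of the predecessors by compact sets and sum over successive pieces.

(c) Either $S$ has a full ball of radius $\bar\rho$, or $|S'|\ge(1+c)|S|$. To see this, suppose there is no such ball. For a density point $z$ of $S$, take the largest dyadic $\rho<\bar\rho$ for which a full ball of radius $\rho$ has its centre within $A\rho$ of $z$. By maximality its predecessor is not full. Hence $|(S'\setminus S)\cap B(z,(2A+2)\rho)|\ge\eta\rho^Q$, and Vitali's lemma proves the claim.

Let $S\subset B(z_*,\rho_*)$ with $0<|S|\le1$. Take $J=\lceil N\log(2/|S|)\rceil$, and let $\bar\rho$ be the largest dyadic number not exceeding $\rho_*/((A+1)J)$. By (a), the first $J$ iterates of $S\mapsto S'$ stay in $B(z_*,2\rho_*)$. By (c), one of them has a full ball of radius $\bar\rho$.

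Taking $O(\log J)$ successive predecessors produces a ball of radius $\rho_*$ centred in $B(z_*,(A+3)\rho_*)$. By Lemma 3 its $\mu$-measure is at least $c\rho_*^2$. Each step costs a constant factor by (b), so $\mu(S)\ge c|S|^{1/\lambda}$ for some $\lambda>0$.

Apply this to the product of a subset of $K$, near the projection of $z_*$, with a fixed small cube in the additional variables. For small $\rho_*$ the projected process stays in $K'$, and the discount factor is bounded below. A finite covering gives (3). ∎

## 3. Optimization Problems

A *controlled process* is an admissible process with $a_r=a(\gamma_r,Z_r)$ and $b_r=b(\gamma_r,Z_r)$, where $\gamma_r$ is a progressively measurable $G$-valued process. The optimal reward is
$$V^*(z)=\sup\mathbb E\Big[\int_0^\tau e^{-\alpha r}C(\gamma_r,Z_r)\,dr+e^{-\alpha\tau}f(Z_\tau)\Big],$$
over all controlled processes from $z$ and all stopping times $\tau\le\infty$. A *Markov control* is a Borel map $u:E\to G$. We write
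$$B^\gamma=L_{a(\gamma,z)}+b(\gamma,z)\cdot X-\alpha,\qquad T^\gamma v=B^\gamma v+C(\gamma,\cdot),\qquad Hv=\max_{\gamma\in G}T^\gamma v,$$
and define $B^u,T^u$ by substituting $\gamma=u(z)$. The maximum has a Borel selector.

Let $\mathcal W$ be the class of bounded continuous functions $v$ on $E$ whose distributional derivatives $X_0v$, $X_iv$, $X_iX_jv$ ($i,j\ge1$) belong to $L^p(K)$ for all compact $K\subset E$ and all $p<\infty$.

LEMMA 4. *(a) Itô's formula holds in the mean for $v\in\mathcal W$, for every admissible process and every stopping time $\tau\le\tau_K$ with $K$ compact. The listed derivatives of $v$ vanish a.e. on $\{v=0\}$.*

*(b) For Borel $a(z)\in\mathcal A$ and $|b(z)|\le\delta^{-1}$, there is an admissible process from each point with $a_r=a(Z_r)$ and $b_r=b(Z_r)$.*

PROOF. (a) The commutator of a smooth field with a mollifier is a smoothing operator of the same form, and it tends strongly to zero in $L^p_{\rm loc}$ (Friedrichs' lemma). Applying this twice shows that the mollifications of $v$ converge together with the listed derivatives. By (2) we can pass to the limit in Itô's formula. If the process starts at $t=0$, apply the formula from a positive time and let that time decrease to zero.

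If $w,Xw\in L^p_{\rm loc}$ for a smooth field $X$, then $Xw=0$ a.e. on $\{w=0\}$. Where $X\neq0$ this follows by straightening $X$, and where $X=0$ by mollification. Apply this to $v$ and to $X_jv$.

(b) We follow [11, Theorem 2.6.1]. Approximate $(a,b)$ a.e. by smooth coefficients with the same bounds. The laws of the corresponding processes are tight, and (2) passes to any weak limit. By (2), replacing the coefficients by fixed continuous approximations changes the martingale identities by a uniformly small amount. The limit therefore solves the martingale problem, and hence (1) on an extended probability space. ∎

LEMMA 5. *Let $B=L_{a(z)}+b(z)\cdot X-\alpha$, with coefficients as in Lemma 4(b). Let $v\in\mathcal W$ and $\varphi,\psi\ge0$, and let $K\subset E$ be compact. Then the following hold on $K$.*

*(a) If $Bv\ge\psi-\varphi$ a.e., then $v+\underline\Pi_K\psi\le\overline\Pi(\varphi1_K)+e_K\sup v^+$.*

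*(b) If $Bv\ge\psi-\varphi$ a.e. on $\{v>0\}$, then $v^++\underline\Pi_K(\psi1_{\{v>0\}})\le\overline\Pi(\varphi1_K)+e_K\sup v^+$.*

PROOF. Part (a) is Itô's formula for the process of Lemma 4(b). For (b), take smooth convex functions $\chi$ vanishing on $(-\infty,0]$, with $\chi(s)\uparrow s^+$ and $\chi'\uparrow1_{(0,\infty)}$. Convexity gives $B\chi(v)\ge\chi'(v)Bv$. Apply Itô's formula to $\chi(v)$ and pass to the limit. ∎

DEFINITION. A Markov control $u$ is *regular* if there is $v\in\mathcal W$ such that
$$v\ge f\ \text{ everywhere},\qquad T^uv\le0\ \text{ a.e.},\qquad T^uv=0\ \text{ a.e. on }\{v>f\}. \tag{10}$$

LEMMA 6. *A solution of (10) is the optimal stopping reward of every process with $\gamma_r=u(Z_r)$. It is therefore unique, and we denote it by $V^u$. We have $V^u\le V^*$ and $|V^u|\le\sup|f|+\sup|C|/\alpha$.*

PROOF. By Itô's formula, $v$ dominates the reward of every stopping time. Stopping on a closed set $A\subset\{v=f\}$ earns at least $v-\overline\Pi(|T^uv|1_{\{v=f\}\setminus A})$. By (2) and inner regularity, the last term can be made arbitrarily small. ∎

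The following assumptions are used only where they are named.

ASSUMPTION (F). $f$ is the restriction of a $C^2$ function on $\mathbb R^{1+d}$ for which $f$, $X_0f$, $X_if$ and $X_iX_jf$ are bounded.

ASSUMPTION (L). The functions $f,C,a,b$, and the coefficients of the controlled equation (1) in Itô's form, are Lipschitz in $x$, uniformly in $(\gamma,t)$.

ASSUMPTION (S). There are a group of diffeomorphisms of $\mathbb R^{1+d}$ preserving each $X_i$, and a bounded open set whose images under this group cover $\mathbb R^{1+d}$.

Assumption (S) concerns only the fields. It holds in the nondegenerate and kinetic cases described in Section 1, and for left-invariant fields on a Lie group.

## 4. A Value Iteration

Choose a regular control $u^1$ and tolerances $\varepsilon_n\ge0$.

**Step (1.n).** Find the solution $V^n=V^{u^n}$ of (10), and put $r_n=HV^n$.

**Step (2.n).** Choose a Markov control $u^{n+1}$ whose defect $d_n=r_n-T^{u^{n+1}}V^n\ge0$ satisfies $\sup_E\overline\Pi d_n\le\varepsilon_n$.

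The iteration is *exact* if $d_n=0$ a.e. and $\varepsilon_n=0$ for all $n$. This is the iteration of [21]. We call an iteration *consistent* if all its steps are solvable and either it is exact, or (F) holds and $\varepsilon_n\to0$. Consistent iterations exist under assumptions on the data alone.

PROPOSITION 2. *Assume (F). Let $a$ be continuous in $(\gamma,z)$ and let $G$ be path-connected. Then every continuous control is regular, and for every $\varepsilon_n>0$ Step (2.n) can be performed with a continuous control.*

PROOF. We use two known estimates.

- For an operator $L$ of Hörmander's form with smooth coefficients, $v,Lv\in L^p_{\rm loc}$ implies $X_0v,X_iv,X_iX_jv\in L^p_{\rm loc}$, and $v$ is locally Hölder continuous if $p$ is large, with corresponding local bounds [19, Theorem 18].
- For continuous $a(z)\in\mathcal A$, the interior $L^p$ norms of these derivatives are bounded by $N(\|L_av\|_p+\|v\|_p)$. The constant depends on $a$ only through $\delta$ and its modulus of continuity [2, Theorem 2.2].

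The restriction $m<d$ in [2] is removed by adjoining Heisenberg factors. Bounded terms $b\cdot X$ are absorbed by interpolation.

Let $u$ be continuous, and extend its coefficients to $t<0$. Approximate $a(u(z),z)$ locally uniformly, and $b(u(z),z)$ and $C(u(z),z)$ a.e., by smooth functions with the same bounds. Let $B_k$, $C_k$ and $\mathcal R^k_\beta$ be the resulting operator, reward and diffusion resolvent. The contraction
$$v\mapsto\mathcal R^k_{\alpha+k}\big(C_k+k\max(f,v)\big)$$
has a fixed point $v_k$ with $|v_k|\le\sup|f|+\sup|C|/\alpha$. It solves
$$B_kv_k+C_k+k(f-v_k)^+=0$$
in distributions. Hence $v_k\in\mathcal W$; by (2), a modification on a null set does not affect the resolvent.

Choose $N\ge\sup_k\sup|B_kf+C_k|$. Lemma 5(b), applied to $f-v_k-N/k$ with $K\uparrow E$, gives $k(f-v_k)^+\le N$. The two estimates now give a subsequence which converges locally uniformly, with weakly convergent derivatives. Its limit solves (10).

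For the second assertion, take a continuous map $\pi:\mathbb R_+\to G$ with dense range. Choose a Borel function $s$ with $T^{\pi(s)}V^n\ge r_n-\alpha\varepsilon_n/2$. By the theorems of Lusin and Tietze, $s$ agrees with a continuous function $s'\ge0$ outside a set whose measure is as small as we please in each member of a locally finite compact covering. By (2), we can arrange that $\pi(s')$ satisfies Step (2.n). ∎

An action space which is not path-connected can be replaced by the space of its probability measures, with averaged coefficients.

We next estimate the effect of one step. Put
$$D_n=\{V^n=f<V^{n+1}\},\qquad D_n'=\{V^{n+1}=f<V^n\}.$$

LEMMA 7. *(a) In an exact iteration $V^n\le V^{n+1}$, and the iteration is unchanged if $f$ is replaced by $V^1$.*

*(b) Let $f\in\mathcal W$ and $h=(Hf)^-$. Then $V^n\le V^{n+1}+\varepsilon_n$, and on every compact $K\subset E$,*
$$\underline\Pi_K(h1_{D_n'})\le\varepsilon_n, \tag{11}$$
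$$\underline\Pi_Kr_n^+\le V^{n+1}-V^n+2\varepsilon_n+\overline\Pi(h1_{D_n\cap K}). \tag{12}$$

PROOF. Put $v=V^n-V^{n+1}$ and $B=B^{u^{n+1}}$. Then
$$Bv=r_n-d_n-T^{u^{n+1}}V^{n+1},$$
and $r_n\ge0$ a.e. on $\{V^n>f\}$.

(a) On $\{v>0\}$ we have $V^n>f$, so $Bv\ge0$. Lemma 5(b) gives $v\le0$. Thus $V^n\ge V^1\ge f$, and $V^n$ also solves (10) with $V^1$ in place of $f$.

(b) We claim that, almost everywhere,
$$Bv\ge r_n^++h1_{D_n'}-h1_{D_n}-d_n. \tag{13}$$
By Lemma 4(a), $r_n=Hf$ a.e. on $\{V^n=f\}$. There are three cases.

- On $\{V^{n+1}>f\}$ we have $Bv=r_n-d_n$ and $r_n^-=h1_{D_n}$.
- On $\{V^{n+1}=V^n=f\}$ we have $Bv=0$ and $r_n-d_n\le0$, so that $r_n^+\le d_n$.
- On $D_n'$ we have $r_n\ge0$ and $-T^{u^{n+1}}V^{n+1}\ge\max(0,-Hf)=h$.

This proves (13). Now $v<0$ on $D_n$ and $v>0$ on $D_n'$. Lemma 5(b), with compact sets increasing to $E$, gives $v\le\varepsilon_n$ and (11). Lemma 5(a) then gives (12). ∎

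LEMMA 8. *Let $f\in\mathcal W$, and let $K\subset\operatorname{int}K'$ be compact subsets of $\{t>0\}$. There are $N,\kappa>0$ with the following property. If $I$ consists of $\ell$ consecutive indices, $\Delta=\ell^{-1}+\max_{k\in I}\varepsilon_k$ and $0<\eta\le1$, then*
$$\frac1\ell\sum_{k\in I}\sup\overline\Pi1_{K\cap\{r_k>\eta\}}\le N\Delta^\kappa/\eta. \tag{14}$$
*The constants depend only on $K,K'$, the fields, $\delta,\alpha$, the bounds of $f$ and $C$, and $\|h\|_{L^{p'}(K')}$ for some finite $p'$.*

PROOF. We may assume $\Delta\le1$. Choose a compact $K''\subset\operatorname{int}K'$ containing $K$ in its interior, and put $F=K''\cap\{h>\sqrt\Delta\}$. By (11) and (3), $|D_k'\cap F|\le N\Delta^{\lambda/2}$ for $k\in I$. The identity
$$1_{D_k}-1_{D_k'}=1_{\{V^k=f\}}-1_{\{V^{k+1}=f\}}$$
telescopes. Therefore
$$\frac1\ell\sum_{k\in I}|D_k\cap F|\le\frac{|K''|}\ell+N\Delta^{\lambda/2}.$$
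By (2) and Hölder's inequality,
$$\overline\Pi(h1_{D_k\cap K''})\le\sqrt\Delta/\alpha+N\|h\|_{L^{2p}(K'')}|D_k\cap F|^{1/(2p)}.$$

Average (12) over $I$, with $K''$ in place of $K$. The differences $V^{k+1}-V^k$ telescope as well. By Jensen's inequality we obtain
$$\frac1\ell\sum_{k\in I}\underline\Pi_{K''}r_k^+\le N\Delta^{\kappa}\qquad\text{on }K''.$$
Now use $1_{\{r_k>\eta\}}\le r_k^+/\eta$, then (3), (2) and Jensen's inequality again. This gives (14) with a smaller $\kappa$. ∎

Put $\bar\varepsilon_n=\max_{n/2\le k<n}\varepsilon_k$. When $n\ge2$ and $\bar\varepsilon_n\le1$, let $I_n$ consist of the $\lfloor\min(n/2,\bar\varepsilon_n^{-1/2})\rfloor$ indices immediately preceding $n$. The corresponding number $\Delta_n$ and the iterates satisfy
$$\Delta_n\le N\big(n^{-1}+\bar\varepsilon_n^{1/2}\big),\qquad V^n\ge V^k-\bar\varepsilon_n^{1/2}\quad(k\in I_n). \tag{15}$$

Lemma 8 applies to every consistent iteration, by Lemma 7(a) in the exact case. Also, a process spends time at most $s$ in $\{t<s\}$. Hence, for each compact $K\subset E$ and each $\eta\in(0,1]$, there are $k_n\in I_n$ such that
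$$\sup\overline\Pi1_{K\cap\{r_{k_n}>\eta\}}\to0. \tag{16}$$

THEOREM 1. *Assume (i)–(iii). For every consistent iteration and every $z\in E$,*
$$\lim_{n\to\infty}V^n(z)=\sup\{V^u(z):u\text{ is a regular Markov control}\}.$$

PROOF. Each $u^n$ is regular, so only the lower bound needs proof. Fix a regular $u$, a compact $K\ni z$ and $\eta\in(0,1]$. Put $k=k_n$ and $S=\{r_k>\eta\}$. Define $\hat u=u^k$ on $S$ and $\hat u=u$ elsewhere. Then $T^{\hat u}V^k\le\eta$ a.e.

On $\{V^u>V^k\}$ we have $V^u>f$, so $T^uV^u=0$. With $\varphi=\max_\gamma|T^\gamma V^u|$, it follows that
$$B^{\hat u}(V^u-V^k)\ge-\eta-\varphi1_S\qquad\text{a.e. on }\{V^u>V^k\}.$$
Lemma 5(b) and the Schwarz inequality give, at $z$,
$$V^u-V^k\le\eta/\alpha+\big(\overline\Pi(\varphi^21_K)\big)^{1/2}\big(\overline\Pi1_{S\cap K}\big)^{1/2}+Ne_K .$$
The middle term tends to zero by (2) and (16). Using (15), and then letting $\eta\to0$ and $K\uparrow E$, we get $\liminf V^n(z)\ge V^u(z)$. ∎

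REMARK. Under Assumption (I) of [21], every Markov control is regular by Lemma 4 of that paper. The limit above is then the optimal reward as defined there. Thus Theorem 1 contains Yoshida's Theorem 1, without his Assumption (II).

We now compare the iterates with arbitrary adapted controls.

LEMMA 9. *Assume (L). There are $N,\kappa>0$ such that, for all $k$, $\eta>0$ and $z=(t,x)\in E$,*
$$V^*(z)-V^k(z)\le\eta/\alpha+N(1+|x|)\big(\overline\Pi1_{\{r_k>\eta\}}(z)\big)^\kappa .$$

PROOF. Put $S=\{r_k>\eta\}$ and fix $\varepsilon>0$. Let $(a^k,b^k)$ be the coefficients of $u^k$. By mollification, a partition of unity and (2), there are smooth $\xi\in[0,1]$, $\tilde a\in\mathcal A$ and $|\tilde b|\le\delta^{-1}$ such that
$$\psi=\big(|\xi-1_S|+|\tilde a-a^k|+|\tilde b-b^k|\big)\Big(1+\sum|X_iV^k|+\sum|X_iX_jV^k|\Big)$$
satisfies $\overline\Pi\psi\le\varepsilon$.

Take a controlled process $Z$ from $z$, with control $\gamma_r$, and a stopping time $\tau$. On the same space and with the same Wiener process, solve (1) from $z$ with the coefficients
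$$(1-\xi(Z_r'))\,(a,b)(\gamma_r,Z'_r)+\xi(Z'_r)\,(\tilde a,\tilde b)(Z_r').$$
They are locally Lipschitz in the spatial variable, so the solution $Z'$ exists, and it is admissible.

Let $B'_r$ be its generator minus $\alpha$. Since $T^{\gamma}V^k\le\eta$ off $S$ and $T^{u^k}V^k\le0$ on $S$,
$$B_r'V^k+C(\gamma_r,\cdot)\le\eta+N1_S+N\psi .$$
By Itô's formula, the reward computed along $Z'$ with $\gamma_r$ and $\tau$ is at most
$$V^k(z)+\eta/\alpha+N\overline\Pi1_S(z)+N\varepsilon .$$

At any point $(t',x')$, the Itô coefficients of the two equations differ by at most $N\xi\,(1+|x'|)$. Gronwall's lemma, the Schwarz inequality and the fourth moment bound from (ii) give
$$\mathbb E\sup_{r\le T}|Z_r-Z_r'|^2\le Ne^{NT}(1+|x|^2)\big(\overline\Pi\xi(z)\big)^{1/2}.$$
The rewards along $Z$ and $Z'$ therefore differ by at most
$$Ne^{NT}(1+|x|)\big(\overline\Pi1_S(z)+\varepsilon\big)^{1/4}+Ne^{-\alpha T}.$$
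Let $\varepsilon\to0$ and optimize in $T$. ∎

THEOREM 2. *Assume (i)–(iii) and (L). For every consistent iteration, $V^n\to V^*$ locally uniformly on $E$.*

PROOF. We have $V^n\le V^*$ and $\overline\Pi1_S\le\overline\Pi1_{S\cap K}+e_K/\alpha$. Combine Lemma 9 with (15) and (16), and let $\eta\to0$ and $K\uparrow E$. ∎

THEOREM 3. *Assume (i)–(iii), (F), (L) and (S). For each $s>0$ there are $N,\kappa>0$ such that every iteration whose steps are solvable satisfies*
$$0\le V^*(t,x)-V^n(t,x)\le N(1+|x|)\Big(\frac1n+\max_{n/2\le k<n}\varepsilon_k\Big)^{\kappa}\qquad(t\ge s,\ n\ge2).$$
*The constants do not depend on the initial control or on the choices made in Steps (2.n).*

PROOF. We may assume that $\Delta_n$ is defined and at most 1, since the rewards are bounded. Let $K_0$ be the set in (S), and call its images *cells*.

A symmetry preserves admissible processes. It shifts $t$ by a constant, because the change in $t$ is annihilated by all the fields. Cover $\overline{K_0}$ by finitely many compact sets having neighbourhoods of time-length less than $s/2$. If the image of such a set meets $\{t\ge s\}$, the image of its neighbourhood lies in $\{t>0\}$. Since $h$ is bounded by (F), Lemma 8 holds with common constants for the part of each cell in $\{t\ge s\}$.

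Let $K_1$ be a compact neighbourhood of $\overline{K_0}$, covered by $J\ge2$ cells. We have $q=\sup_{K_0}e_{K_1}<1$. Follow a process from a cell until it leaves the corresponding image of $K_1$, choose a cell containing the exit point, and repeat. During the first $j$ passages the process stays in a union of at most $2J^j$ cells, which depends only on its starting point $z$. The mean discount factor after these passages is at most $q^j$.

Summing (14) over these cells, we find $k\in I_n$ such that
$$\overline\Pi1_{\{r_k>\eta\}}(z)\le NJ^j\Delta_n^\kappa/\eta+q^j/\alpha .$$
Choose $\eta=\Delta_n^{\kappa/3}$ and $J^j\asymp\Delta_n^{-\kappa/3}$. The right side is then bounded by $N$ times a positive power of $\Delta_n$. Lemma 9 and (15) complete the proof. ∎

## 5. Bellman's Equation

Bellman's equation for our problem is
$$\max(Hv,\ f-v)=0, \tag{17}$$
where $v\ge f$ is required everywhere and the equality a.e. For $v=V^n$, its left side equals $r_n^+$ a.e.

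COROLLARY 1. *Assume (i)–(iii).*

*(a) In an exact iteration whose steps are solvable, $r_n^+\to0$ locally in measure.*

*(b) If (17) has a solution $v\in\mathcal W$, then $v=V^*$, and every consistent iteration converges to it pointwise.*

PROOF. (a) Replace $f$ by $V^1$. The iterates increase and are bounded, so $V^{n+1}-V^n\to0$. The sets $D_n$ are disjoint, so $|D_n\cap K|\to0$ for compact $K$. By (2), the right side of (12) tends to zero. Now apply (3).

(b) Itô's formula gives $v\ge V^*$. A Borel maximizer $u$ of $T^\gamma v$ is regular, with $V^u=v$. Hence $v=V^*$, and Theorem 1 applies. ∎

## 6. Other Degenerate Processes

Suppose that the fields are real analytic, and drop (i). By Nagano's theorem [17], $\mathbb R^{1+d}$ is partitioned into connected immersed submanifolds, the *leaves*, whose tangent spaces are spanned by the fields and their brackets. Given a leaf $\mathcal M$, we consider the iteration on $\mathcal M\cap E$. Compactness, null sets and the class $\mathcal W$ now refer to the manifold $\mathcal M$ and its volume measure.

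THEOREM 4. *Let the fields be real analytic, and assume (ii) and (iii). Then Theorems 1 and 2, with their remaining hypotheses, hold on every leaf without condition (i).*

PROOF. Hörmander's condition holds on $\mathcal M$. The preceding proofs are local, apart from Gronwall's estimate, which is made in the ambient space, and two further facts. These are that admissible processes stay in $\mathcal M$, and that $e_K\to0$ locally uniformly as compact sets of the leaf exhaust $\mathcal M\cap E$. We verify both.

By analyticity, the module generated by the brackets is locally finitely generated. Let $W_1,\dots,W_l$ be local generators, including $X_0,\dots,X_m$, so that $[W_i,W_j]=\sum c_{ij}^kW_k$. Put $\Psi_z(y)=\exp(\sum y_jW_j)z$. This map takes values in the leaf of $z$. The bracket relations and the variational equation give
$$\partial_{y_j}\Psi_z=\sum_kA_{jk}(z,y)\,W_k(\Psi_z),$$
with $A$ smooth and $A(z,0)$ the identity. Hence the $X_i$ are images under $\Psi_z$ of smooth fields on a small closed ball in $\mathbb R^l$. The radius and the bounds are locally uniform in $z$.

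Solve (1) on that ball, from its centre, with the same $M$. By pathwise uniqueness, the image of the solution is $Z$ until the exit time $\tau$ from the ball. Moreover $\mathbb Ee^{-\alpha\tau}\le q<1$, uniformly for $z$ in an ambient compact set.

Repeat this construction until $Z$ leaves the ambient compact set. The first $j$ passages remain in a compact subset of $\mathcal M$, and the mean discount factor after $j$ passages is at most $q^j$. Together with (ii), this proves both facts. ∎

Finally we show that the restriction of the control to the noise fields cannot simply be omitted, even if every operator $B^\gamma$ satisfies Hörmander's condition.

EXAMPLE. Let $d=2$, $G=\mathbb R/2\pi\mathbb Z$, $f=0$ and
$$B^\gamma=\partial_t+\tfrac12\partial_{x_1}^2+\sin(\gamma+x_1)\,\partial_{x_2}-\alpha,\qquad C=c(t,x_2)+\cos(\gamma+x_1)-1 .$$
Here $c\ge0$ is smooth, is supported in $(0,1)^2$, and satisfies $\int_0^1e^{-\alpha r}(c(r,r)-1)\,dr>0$. Start the exact iteration from $u^1=-x_1$.

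Inductively, $u^n=\vartheta_n(t,x_2)-x_1$, where $\vartheta_n$ is smooth and vanishes outside $[0,1]^2$. Indeed, let $V^n(t,x_2)$ solve
$$\partial_tV^n+\sin\vartheta_n\,\partial_{x_2}V^n-\alpha V^n+c+\cos\vartheta_n-1=0,\qquad V^n=0\ \text{ for }t\ge1 .$$
By characteristics, $V^n$ is smooth and vanishes outside $[0,1]^2$. The unique maximizer in Step (2.n) is given by $\vartheta_{n+1}=\arctan\partial_{x_2}V^n$. Comparison along characteristics gives $V^{n+1}\ge V^n\ge V^1\ge0$, so each $V^n$ solves (10).

Thus $V^n(0,x_1,0)=0$ for all $n$. On the other hand, the control $\pi/2-x_1$, stopped at time 1, earns a positive reward from that point. The data and the iterates are smooth, and yet the iteration does not converge to $V^*$.

## References

[1] BONY, J.-M.: *Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés*, Ann. Inst. Fourier, **19** (1969), 277–304.

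[2] BRAMANTI, M. and ZHU, M.: *$L^p$ and Schauder estimates for nonvariational operators structured on Hörmander vector fields with drift*, Anal. PDE, **6** (2013), 1793–1855. Numbering as in arXiv:1103.5116.

[3] BREZIS, H.: *On a characterization of flow-invariant sets*, Comm. Pure Appl. Math., **23** (1970), 261–263.

[4] DE PHILIPPIS, G. and RINDLER, F.: *On the structure of $\mathcal A$-free measures and applications*, Ann. of Math., **184** (2016), 1017–1039.

[5] FOLLAND, G. B.: *Subelliptic estimates and function spaces on nilpotent Lie groups*, Ark. Mat., **13** (1975), 161–207.

[6] GENNAIOLI, L. and RINDLER, F.: *Concentration phenomena and the Vanishing Mass Conjecture*, arXiv:2608.20899.

[7] HAO, Z. and ZHANG, X.: *Harnack estimates for nondivergence kinetic equations*, arXiv:2609.15534.

[8] JACKA, S. D. and MIJATOVIĆ, A.: *On the policy improvement algorithm in continuous time*, Stochastics, **89** (2017), 348–359.

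[9] KERIMKULOV, B., ŠIŠKA, D. and SZPRUCH, Ł.: *Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions*, SIAM J. Control Optim., **58** (2020), 1314–1340.

[10] KRENER, A. J.: *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control, **12** (1974), 43–52.

[11] KRYLOV, N. V.: *Controlled diffusion processes*, Springer-Verlag, New York (1980).

[12] KRYLOV, N. V.: *Some $L_p$-estimates for elliptic and parabolic operators with measurable coefficients*, arXiv:1201.4573.

[13] KRYLOV, N. V. and SAFONOV, M. V.: *A certain property of solutions of parabolic equations with measurable coefficients*, Math. USSR-Izv., **16** (1981), 151–164.

[14] LOHER, A., MOONEY, C. and MOUHOT, C.: *Döblin–Fourier cancellation and kinetic Aleksandrov estimates*, arXiv:2610.03083.

[15] LOHER, A., MOONEY, C., MOUHOT, C., NIEBEL, L., SILVESTRE, L. and ZHU, Y.: *An Aleksandrov estimate for kinetic equations with rough coefficients*, arXiv:2610.13921.

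[16] MIAO, L.: *Global Sobolev convergence of Howard iteration for finite-horizon controlled diffusions*, arXiv:2609.15607.

[17] NAGANO, T.: *Linear differential systems with singularities and an application to transitive Lie algebras*, J. Math. Soc. Japan, **18** (1966), 398–404.

[18] NAGEL, A., STEIN, E. M. and WAINGER, S.: *Balls and metrics defined by vector fields I*, Acta Math., **155** (1985), 103–147.

[19] ROTHSCHILD, L. P. and STEIN, E. M.: *Hypoelliptic differential operators and nilpotent groups*, Acta Math., **137** (1976), 247–320.

[20] WANG, Z. and ZHOU, Z.: *Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients*, arXiv:2612.43583.

[21] YOSHIDA, Y.: *A value iteration in controlled diffusion processes associated with stopping*, Bull. Inform. Cybernet., **22** (1986), 59–69.

[22] *Policy iteration convergence for exploratory stochastic control with controlled diffusion*, arXiv:2612.40236.
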